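# SMOOTHING SPLINE DENSITY ESTIMATION: THE LIMITS OF THE SEMIPARAMETRIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Gu and Qiu (1993) approximate a penalized likelihood density estimate in the span of the kernel at the data, assuming eigenvalues of order $\nu^r$ and eigenfunctions with bounded fourth moments. These assumptions also underlie the later rule that about $n^{2/(pr+1)}$ random knots preserve the convergence rate at smoothness $p\in[1,2]$. This article determines how far the theory can be improved for bounded kernels. For $r>2$, the order $n^{2/(pr+1)}$ is sufficient and, in the worst case, necessary for every method of fitting the coefficients. For the cubic spline with base measure $x^\beta dx$, $\beta>0$, the fourth moment assumption holds exactly when $\beta<2$, and the rule is valid exactly when $\beta\le2$. When all data serve as knots and $\lambda\to0$ no faster than $n^{-r/(r+1)}$, the bound $n^{-1}\lambda^{-1/r}$ on the squared approximation error is lowered to $\lambda^{-1}n^{-\min(r,1+r/2)}$, times $\log n$ if $r=2$. Examples attain this order, along a subsequence if $r=2$.

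*Key words and phrases.* Density estimation, eigenfunction moments, lower bound, penalized likelihood, random knots, smoothing splines.

## 1. Introduction.

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $e^{g_0}/\int e^{g_0}$, with $g_0$ in a reproducing kernel Hilbert space $\mathscr H$. The smoothing spline estimate $\hat g$ minimizes

$$-\frac1n\sum_{i=1}^n g(X_i)+\log\int e^g+\frac\lambda2J(g)\tag{1.1}$$

over $\mathscr H$, where $J$ is a quadratic penalty. The method goes back to Good and Gaskins (1971), Leonard (1978) and Silverman (1982). Because of the integral in (1.1), $\hat g$ has in general no finite kernel expansion.

Gu and Qiu (1993), hereafter GQ, replaced $\mathscr H$ by the null space of $J$ plus the span of the kernel at the observations. Suppose that the eigenvalues of $J$ relative to the variance $V$ grow like $\nu^r$. They showed that the resulting estimate $\hat g_n$ satisfies

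$$(V+\lambda J)(\hat g-\hat g_n)=O_p(n^{-1}\lambda^{-1/r})\quad\text{when } n\lambda^{2/r}\to\infty.\tag{1.2}$$

For this they introduced Assumption A.4, which amounts to a bound on the fourth moments of the eigenfunctions.

Gu and Kim (2002) and Gu and Wang (2003) applied the same argument to $q$ randomly chosen observations, or knots. If $g_0$ has smoothness $p\in[1,2]$, the rate $n^{-pr/(pr+1)}$ survives with $q\asymp n^{2/(pr+1)+\epsilon}$. This is the source of the working rule $q\approx10n^{2/9}$ for cubic splines; see Kim and Gu (2004) and Gu (2013).

There is reason to suspect that the exponent 2 comes only from the proof. In regression, matrix concentration shows that it suffices to take $q$ of the order of the largest leverage times a logarithm [Bach (2013), Rudi, Camoriano and Rosasco (2015)]. For uniformly bounded eigenfunctions this replaces 2 by 1. Space-filling knots achieve a similar reduction [Meng et al. (2020)]. On the other hand, uniform subsampling can fail when leverages are uneven [Yang, Pilanci and Wainwright (2017)], and a quadratic sample size condition is familiar in polynomial least squares [Cohen, Davenport and Leviatan (2013)]. We know of no earlier lower bound under A.4.

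In this article we obtain three results for bounded kernels.

First, for $r>2$ the exponent 2 cannot be lowered. Order $n^{2/(pr+1)}$ knots suffice, without the $\epsilon$. With fewer, there is a model satisfying A.4 in which no member of the span attains the rate.

Second, this already happens for the ordinary cubic spline. With base measure $x^\beta dx$, $\beta>0$, the number of random knots required is exactly of order

$$n^{\kappa/(4p+1)},\qquad \kappa=\frac{4(1+\beta)}{4+\beta},$$

and A.4 holds if and only if $\kappa<2$. In this family the assumption and the rule thus break down at the same point.

Third, the bound (1.2) can be improved by a power of $n$. For $\lambda\to0$ no faster than $n^{-r/(r+1)}$, we find its exact worst case order, which changes form at $r=2$. For $r=4$ and $\lambda\asymp n^{-4/5}$ it is $n^{-11/5}$, where (1.2) gives $n^{-4/5}$.

Section 2 fixes the assumptions, allowing moments other than the fourth. Section 3 studies the functions that vanish at the knots, and Section 4 derives the upper bounds. Section 5 constructs the extremal models, Section 6 treats the cubic spline, and Section 7 collects some remarks.

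## 2. The setup and the assumptions.

The domain carries a finite base measure. We write $\mathscr H=J_\perp\oplus\mathscr H_J$, where the null space $J_\perp$ has finite dimension and $\mathscr H_J$ has square norm $J$ and kernel $R_J$. The space is separable, and no nonzero member is constant almost everywhere.

*The kernel is assumed bounded throughout.* By the uniform boundedness principle, this follows from the Riemann integrability in Lemma 2.2 of GQ.

Let $f_g=e^g/\int e^g$, and let $\mu_g$ and $V_g$ denote mean and covariance under $f_g$. Put $P=\mu_{g_0}$ and $V=V_{g_0}$, and let $P_n$ be the empirical mean. We write $\mathrm{KL}(g_0,g)=P\log(f_{g_0}/f_g)$, and $\mathrm{SKL}$ for the sum of the two Kullback–Leibler divergences. Constants $c,C>0$ may depend on the model. Since $V+J$ is an equivalent square norm,

$$\|h\|_\infty^2\le C(V+J)(h).\tag{2.1}$$

We shall also use

$$\mu_{g+h}(v)-\mu_g(v)=\int_0^1V_{g+uh}(h,v)\,du,\qquad e^{-2\|h\|_\infty}\le \frac{f_{g+h}}{f_g}\le e^{2\|h\|_\infty}.\tag{2.2}$$

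The same two bounds hold for $V_{g+h}/V_g$. For $v=h$, the first expression in (2.2) is $\mathrm{SKL}(g,g+h)$.

As the kernel is bounded, $V$ has finite trace relative to $V+J$, so Assumption A.1 of GQ holds. There is then a basis with $V(\phi_\nu,\phi_\mu)=\delta_{\nu\mu}$ and $J(\phi_\nu,\phi_\mu)=\rho_\nu\delta_{\nu\mu}$, with $\rho_\nu$ nondecreasing. The next condition is their A.2.

**ASSUMPTION B.1.** $\rho_\nu\asymp\nu^r$ for large $\nu$, where $r>1$.

It gives $\sum_\nu(1+t\rho_\nu)^{-1}\le Ct^{-1/r}$ for $0<t\le1$.

**ASSUMPTION B.2.** $\sup_\nu P|\phi_\nu-P\phi_\nu|^{2a}<\infty$, where $a>1$.

We write $\alpha=a/(a-1)$ for the conjugate exponent.

Assumption A.4 of GQ is $\sup_{\nu,\mu}V(\phi_\nu\phi_\mu)<\infty$, and it is equivalent to $\sup_\nu P\phi_\nu^4<\infty$. One direction is the Cauchy–Schwarz inequality. For the other, $P\phi_\nu^4=V(\phi_\nu^2)+\{1+(P\phi_\nu)^2\}^2$, so it suffices to bound the means. If $|P\phi_\nu|\to\infty$ along a subsequence, then $\phi_1\phi_\nu/P\phi_\nu\to\phi_1$ in $L^1(P)$ with variances tending to zero, contrary to $V(\phi_1)=1$. Hence *A.4 implies B.2 with $a=\alpha=2$.*

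**ASSUMPTION B.3.** $|g_0|_p^2:=\sum_\nu\rho_\nu^pV(g_0,\phi_\nu)^2<\infty$, where $1\le p\le2$.

For $p=1$ this is automatic.

A random subset of the data may be taken to be $X_1,\dots,X_q$, $q\le n$. Define

$$\mathscr H_q=J_\perp\oplus\operatorname{span}\{R_J(X_i,\cdot):i\le q\},\qquad \mathscr N_q=\{h\in\mathscr H_J:h(X_i)=0,\ i\le q\}.$$

Then $\mathscr H=\mathscr H_q\oplus\mathscr N_q$, and the summands are $J$-orthogonal. Let $\hat g_q$ minimize (1.1) over $\mathscr H_q$. By Theorem 4.1 of GQ, $\hat g$ and $\hat g_q$ exist uniquely whenever the maximum likelihood estimate in $J_\perp$ exists, an event whose probability tends to one. The minimizer $\tilde g$ over a subspace satisfies

$$-P_nh+\mu_{\tilde g}(h)+\lambda J(\tilde g,h)=0\tag{2.3}$$

for all $h$ in that subspace.

## 3. The functions that vanish at the knots.

Lemma 6.1 of GQ rests on a bound for

$$\tau_q=\sup_{0\ne h\in\mathscr N_q}Ph^2/J(h).$$

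We need the whole spectrum of this ratio. Let $N_q(t)$ be the number of eigenvalues exceeding $t$ of the form $Ph^2$ relative to $J$ on $\mathscr N_q$. Define the leverage

$$\ell_t(x)=\sup_{0\neq h\in\mathscr H_J}\frac{h(x)^2}{Ph^2+tJ(h)}.$$

**LEMMA 3.1.** *For all $a>1$, $t>0$ and $q\ge1$, one has $N_q(t)\le2P\ell_t$ and*

$$EN_q(t)\le4^{a+1}(a-1)^{a-1}q^{1-a}P\ell_t^a.$$

The proof adds one knot at a time and follows a potential, in the spirit of the analysis of random pivoting by Chen, Epperly, Tropp and Webber (2022).

**PROOF.** Give $\mathscr N_q$ the inner product $\langle g,h\rangle=P(gh)+tJ(g,h)$. Let $k_x\in\mathscr N_q$ represent evaluation at $x$, so that $\|k_x\|^2\le\ell_t(x)$. The operator $A_q=\int k_x\otimes k_x\,dP(x)$ satisfies

$$\langle A_qh,h\rangle=Ph^2,\qquad 0\le A_q\le I,\qquad \operatorname{tr}A_q\le P\ell_t.$$

It has exactly $N_q(t)$ eigenvalues above $1/2$, which gives the first claim.

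Put $B=(A_q-I/4)_+$ and $F_q=\operatorname{tr}B$, so that $N_q(t)\le4F_q$. Let $u(x)=\langle Bk_x,k_x\rangle/\ell_t(x)\in[0,1]$, with $0/0=0$. Take orthonormal eigenvectors $v_i$ of $A_{q+1}$ for its eigenvalues above $1/4$. They lie in $\mathscr N_q$ and are orthogonal to $k_{X_{q+1}}$. Therefore

$$F_{q+1}=\sum_i\langle(A_q-I/4)v_i,v_i\rangle\le\sum_i\langle Bv_i,v_i\rangle\le F_q-u(X_{q+1}).$$

By Hölder's inequality and $u^\alpha\le u$,

$$F_q/4\le\operatorname{tr}(BA_q)=P(u\ell_t)\le(Pu)^{1/\alpha}(P\ell_t^a)^{1/a}.$$

Write $M=4(P\ell_t^a)^{1/a}$ and $e_q=EF_q$. As $X_{q+1}$ is independent of $u$, Jensen's inequality gives $e_{q+1}\le e_q-(e_q/M)^\alpha$. So long as $e_{q+1}>0$, the convexity of $x^{-1/(a-1)}$ yields

$$e_{q+1}^{-1/(a-1)}\ge e_q^{-1/(a-1)}+\frac{M^{-\alpha}}{a-1}.$$

Summing, $e_q\le(a-1)^{a-1}M^aq^{1-a}$. □

Define

$$\gamma_n=\begin{cases}n^{-r},&r<a,\\ n^{-r}\log n,&r=a,\\ n^{-1-r/\alpha},&r>a.\end{cases}$$

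**THEOREM 3.1.** *Under Assumptions B.1 and B.2,*

$$\tau_q=O_p(q^{-r/\alpha}),\qquad \sup_{0\ne h\in\mathscr N_n}\frac{(P|h|)^2}{J(h)}=O_p(\gamma_n).$$

**PROOF.** Expanding $h-Ph$ in the centered eigenfunctions shows that

$$\ell_t\le1+\sum_\nu\frac{(\phi_\nu-P\phi_\nu)^2}{1+t\rho_\nu}.$$

By Minkowski's inequality, $(P\ell_t^a)^{1/a}\le Ct^{-1/r}$ for $t\le1$. Lemma 3.1 then gives

$$EN_q(t)\le C\min(t^{-1/r},\,q^{1-a}t^{-a/r}),\qquad t\le1.\tag{3.1}$$

For $t_0=Kq^{-r/\alpha}$ and large $q$, we get $\Pr(\tau_q>t_0)\le EN_q(t_0)\le CK^{-a/r}$. This is the first claim.

Now take $q=\lfloor n/2\rfloor$. The trace of $Ph^2$ relative to $J$ on $\mathscr N_q$ is $T=\int_0^\infty N_q(t)\,dt$. On the event $\tau_q\le t_0$, the integral stops at $t_0$. Integrate (3.1), using the first bound below $q^{-r}$ and the second above it. In each of the three cases this gives $T=O_p(n\gamma_n)$.

Let $P'$ be the empirical mean of the last $n-q$ observations. Each $h\in\mathscr N_n$ lies in $\mathscr N_q$ and satisfies $P|h|=(P-P')|h|$. Condition on the first $q$ observations, and take suprema over the $J$-unit ball of $\mathscr N_q$. With independent random signs $\varepsilon_i$, the symmetrization and contraction inequalities [Ledoux and Talagrand (1991)] give

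$$E\sup_h(P-P')|h|\le\frac4{n-q}E\sup_h\Big|\sum_{i>q}\varepsilon_ih(X_i)\Big|\le4\Big(\frac T{n-q}\Big)^{1/2}.$$

The second claim follows. □

Since $\ell_t\le C/t$, Lemma 3.1 with a large exponent also shows, without B.2, that

$$\tau_q=O_p(q^{-1+\epsilon})\quad\text{for every }\epsilon>0.\tag{3.2}$$

Bounds related to Theorem 3.1 are known with a logarithmic loss for points drawn from a density adapted to the eigenfunctions [Bach (2017), Krieg and Ullrich (2021)]. For isotropic Sobolev spaces and uniform points, the $L^1$ bound is known without loss [Krieg and Sonnleitner (2020)].

## 4. The convergence of the approximations.

We work in the range

$$\lambda\to0,\qquad\lambda\ge cn^{-r/(r+1)},\tag{4.1}$$

which contains $\lambda\asymp n^{-r/(pr+1)}$ for every $p\in[1,2]$. Here the estimates are bounded in probability, so Assumption A.3 of GQ, which bounds $V_g$ from below near the estimates, need not be imposed. This part of the next lemma is a standard self-concordance argument [Bach (2010), Marteau-Ferey et al. (2019)].

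**LEMMA 4.1.** *Assume B.1, B.3 and (4.1). Let $\tilde g=\hat g$, or let $\tilde g=\hat g_q$ and suppose that $\tau_q=O_p(\lambda)$. Then $(V+J)(\tilde g)=O_p(1)$ and*

$$\mathrm{SKL}(g_0,\tilde g)=O_p(n^{-1}\lambda^{-1/r}+\lambda^p).$$

**PROOF.** The Cauchy–Schwarz and Hölder inequalities give

$$|J(g_0,h)|\le|g_0|_pV(h)^{(p-1)/2}J(h)^{(2-p)/2}.\tag{4.2}$$

Write $g_0=g^*+z$ with $g^*\in\mathscr H_q$ and $z\in\mathscr N_q$, taking $z=0$ if $\tilde g=\hat g$. Since $J(z)=J(g_0,z)$, we have $J(z)\le J(g_0)$ and so $\|z\|_\infty\le C$. By (4.2), $J(z)\le C\tau_q^{p-1}$, and hence $V(z)=O_p(\lambda^p)$.

Let $h=\tilde g-g^*$ and $S^2=(V+\lambda J)(h)$. As $J(z,h)=0$, equation (2.3) reads

$$(\mu_{\tilde g}-\mu_{g^*})(h)+\lambda J(h)=(P_n-P)h+(P-\mu_{g^*})(h)-\lambda J(g_0,h).\tag{4.3}$$

The three terms on the right are bounded respectively by

$$S\Big\{\sum_\nu\frac{((P_n-P)\phi_\nu)^2}{1+\lambda\rho_\nu}\Big\}^{1/2},\qquad CV(z)^{1/2}S,\qquad C\lambda^{p/2}S.$$

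Their sum is $\xi S$, where $\xi^2=O_p(n^{-1}\lambda^{-1/r}+\lambda^p)=O_p(\lambda)$. By (2.2), the first term on the left of (4.3) is at least $cV(h)/(1+\|h\|_\infty)$. Hence $S\le C\xi(1+\|h\|_\infty)$ and $\lambda J(h)\le\xi S$. Now (2.1) gives

$$\|h\|_\infty^2\le C\xi^2(1+\|h\|_\infty)^2+C(\xi^2/\lambda)(1+\|h\|_\infty).$$

Since $\xi=o_p(1)$, this forces $\|h\|_\infty=O_p(1)$. Thus $S=O_p(\xi)$ and $J(h)=O_p(1)$. Finally, $\mathrm{SKL}(g_0,\tilde g)=O_p(V(h)+V(z))$ by (2.2). □

**THEOREM 4.1.** *Under Assumptions B.1–B.3, if $\lambda\asymp n^{-r/(pr+1)}$ and $cn^{\alpha/(pr+1)}\le q\le n$, then*

$$\mathrm{SKL}(g_0,\hat g_q)=O_p(n^{-pr/(pr+1)}).$$

**PROOF.** Theorem 3.1 gives $\tau_q=O_p(\lambda)$, and Lemma 4.1 applies. □

**THEOREM 4.2.** *Under Assumptions B.1 and B.2 and condition (4.1),*

$$(V+\lambda J)(\hat g-\hat g_n)=O_p(\gamma_n/\lambda).$$

**PROOF.** By (3.2), $\tau_n=o_p(\lambda)$. Both estimates are therefore uniformly bounded in probability, by Lemma 4.1. Let $z$ be the component of $\hat g$ in $\mathscr N_n$. From (2.3) and Theorem 3.1,

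$$\lambda J(z)=-\mu_{\hat g}(z)\le O_p(1)P|z|\le O_p(\gamma_n^{1/2})J(z)^{1/2}.$$

As $V(z)\le\tau_nJ(z)$, it follows that $(V+\lambda J)(z)=O_p(\gamma_n/\lambda)$.

Put $e=\hat g-\hat g_n$ and $\bar V=\int_0^1V_{\hat g_n+ue}\,du$. Subtracting the two versions of (2.3) gives $(\bar V+\lambda J)(e,v)=0$ for all $v\in\mathscr H_n$. Since $z-e\in\mathscr H_n$,

$$(\bar V+\lambda J)(e)\le(\bar V+\lambda J)(z).$$

By (2.2), $\bar V$ and $V$ agree up to factors that are $O_p(1)$. □

## 5. The sharpness of the rates.

The lower bounds come from a function in $\mathscr H_J$ that lives on a set missed by the knots. We use it in two ways.

**LEMMA 5.1.** (i) *If $0\le\theta\le1$ and the $P$-average of $|\log(f_g/f_{g_0})|$ over a set $B$ is at least $\theta$, then $\mathrm{KL}(g_0,g)\ge P(B)\theta^2/3$.*

(ii) *If $0\ne h\in\mathscr N_n$ and $g\in\mathscr H_n$, then $\lambda J(\hat g-g)\ge\mu_{\hat g}(h)^2/\{\lambda J(h)\}$.*

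**PROOF.** Let $u=\log(f_g/f_{g_0})$ and $\psi(v)=e^{-v}-1+v$. Then $\mathrm{KL}(g_0,g)=P(e^u-1-u)\ge P\psi(|u|)$. The function $\psi$ is convex and increasing on $[0,\infty)$, with $\psi(v)\ge v^2/3$ on $[0,1]$. Jensen's inequality on $B$ proves (i).

For (ii), equation (2.3) gives $\lambda J(\hat g-g,h)=-\mu_{\hat g}(h)$. Apply the Cauchy–Schwarz inequality. □

**EXAMPLE 5.1** (Independent factors with rare levels). For $j\ge1$, write $D=2^j$ and let $P_j$ be the following law on $\{0,1,\dots,D\}$. Levels $1,\dots,k_j$, called rare, each have probability $\pi_j\le1/(4D)$, where $1\le k_j\le D$. The other nonzero levels have probability $1/(4D)$, and level 0 takes the remaining mass, which is at least $3/4$. We require

$$k_j\pi_j^{1-a}\le CD^a,\qquad\sum_j2^{-jr}/\pi_j<\infty.\tag{5.1}$$

Let $\theta_j\ge0$ be summable, with $\sum_j2^{jr}\pi_j\theta_j^2<\infty$. By successive subdivision of $[0,1)$, construct step functions $\xi_j$ with $\xi_j(0)=0$ that are independent under Lebesgue measure, with laws proportional to $P_j(i)e^{-\theta_j1\{i=1\}}$. Put

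$$g_0=\sum_j\theta_j1\{\xi_j=1\}.$$

Under $f_{g_0}$, the $\xi_j$ are independent with laws $P_j$. Let $\mathscr H=\mathscr H_J$ consist of the sums $g=\sum_jg_j(\xi_j)$ with $g_j(0)=0$ and

$$J(g)=\sum_j2^{jr}\operatorname{Var}_{P_j}(g_j)<\infty.$$

The side condition is $g(0)=0$. We have $\operatorname{Var}_{P_j}(g_j)\ge\frac34P_jg_j^2\ge\frac34\pi_j\max g_j^2$, so (5.1) gives $\sum_j\max|g_j|\le CJ(g)^{1/2}$. Thus the kernel is bounded. Every member of $\mathscr H$ is a uniform limit of step functions, and so is Riemann integrable.

By independence, the $j$th factor is an eigenspace of dimension $2^j$ with eigenvalue $2^{jr}$. Hence B.1 holds.

To obtain B.2, we spread the rare levels over the eigenspace by an orthogonal matrix, a classical device for orthogonal systems [see Olevskii (1975)]. For $1\le i\le D$, let $m_i=P_j(i)^{1/2}$ and $b_i=1\{\xi_j=i\}/m_i$. The vector $b$ has covariance $I-mm^T$, with $|m|^2\le1/4$. The inverse square root of this matrix is $I+c_jmm^T$ with $0\le c_j\le1$. Let $H$ be an orthogonal Hadamard matrix, with entries $\pm D^{-1/2}$. The coordinates of

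$$H(I+c_jmm^T)b=Hb+c_j(Hm)1\{\xi_j\ne0\}$$

form a $V$-orthonormal basis of the eigenspace. The last term is bounded, and

$$P|(Hb)_\nu|^{2a}=D^{-a}\sum_{i=1}^DP_j(i)^{1-a}\le C$$

by (5.1). So $\sup_\nu P|\phi_\nu|^{2a}<\infty$. This gives B.2, and also A.4 when $a\ge2$.

**THEOREM 5.1.** *Let $a>1$, $r>\alpha$ and $1\le p\le2$, and let $\eta_j\in[0,1]$ be summable. There is a model as in Example 5.1, satisfying B.1–B.3, with the following property. For all $j$ and $q$, with probability at least $1-Cq2^{-j\alpha}$, some nonzero $h\in\mathscr N_q$ has $V(h)=2^{-jr}J(h)$, and*

$$\inf_{g\in\mathscr H_q}\mathrm{KL}(g_0,g)\ge c\,\eta_j^2\,2^{-jpr}.\tag{5.2}$$

**PROOF.** Take $k_j=1$, $\pi_j=2^{-j\alpha}/4$ and $\theta_j=\eta_j2^{j(\alpha-pr)/2}\le\eta_j$. Then (5.1) holds, and $|g_0|_p^2\le\sum_j\eta_j^2$.

With probability at least $1-q\pi_j$, the set $B=\{\xi_j=1\}$ contains no knot. In that case $1_B\in\mathscr N_q$. Moreover $J(1_B,\cdot)=2^{jr}V(1_B,\cdot)$, which gives the first claim and shows that $V(1_B,g)=0$ for all $g\in\mathscr H_q$. For such $g$, the function $u=\log(f_g/f_{g_0})$ satisfies

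$$P(u\mid B)-Pu=-V(1_B,g_0)/\pi_j=-\theta_j(1-\pi_j).$$

Since $Pu\le0$, the average of $|u|$ over $B$ is at least $3\theta_j/4$. Lemma 5.1(i) gives (5.2). □

Taking $2^{j\alpha}$ to be a large multiple of $q$ shows that the first bound of Theorem 3.1 is attained. In particular, for $r>2$ the conclusion of Lemma 6.1 of GQ can fail as soon as $n\lambda^{2/r}\to0$. With $\eta_j=j^{-2}$, the loss in (5.2) is at least of order $q^{-pr/\alpha}(\log q)^{-4}$ in probability.

**COROLLARY 5.1.** *Let $a>1$, $r>\alpha$ and $1\le p\le2$. If $\liminf q_nn^{-\alpha/(pr+1)}=0$, the model can be chosen so that, along a subsequence,*

$$n^{pr/(pr+1)}\inf_{g\in\mathscr H_{q_n}}\mathrm{KL}(g_0,g)\to\infty\quad\text{in probability}.\tag{5.3}$$

**PROOF.** Choose $n_l$ so that $q_{n_l}\le l^{-6\alpha}n_l^{\alpha/(pr+1)}$ and so that the integers $j_l=\lceil\log_2(l^{-5}n_l^{1/(pr+1)})\rceil$ are positive and strictly increasing. Put $\eta_{j_l}=l^{-2}$, and $\eta_j=0$ otherwise. With probability at least $1-Cl^{-\alpha}$, the quantity in (5.3) at $n_l$ is at least $cl^{5pr-4}$. □

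In the same model, $\hat g$ attains the rate $n^{-pr/(pr+1)}$ by Lemma 4.1. The loss is therefore due to the knots alone. We turn to Theorem 4.2.

**THEOREM 5.2.** *Let $a>1$ and $r>1$, with $r\le a$ or $r>\alpha$; for $a=2$ this allows every $r>1$. There is a model as in Example 5.1, with $g_0=0$, in which under (4.1)*

$$\gamma_n/\lambda=O_p\Big(\inf_{g\in\mathscr H_n}\lambda J(\hat g-g)\Big).$$

*If $r=a$, this is asserted along $n=2^{2^l}$.*

**PROOF.** Let $U_j$ be the set on which $\xi_j$ takes a nonzero level that does not occur in the sample. For any finite set of indices, $h=\sum_j2^{-jr}1_{U_j}$ is nonnegative, lies in $\mathscr N_n$, and satisfies $J(h)\le Ph$. Lemma 5.1(ii) and (2.2) give

$$\inf_{g\in\mathscr H_n}\lambda J(\hat g-g)\ge\lambda^{-1}e^{-4\|\hat g\|_\infty}\sum_j2^{-jr}P(U_j).$$

Here $\|\hat g\|_\infty=O_p(1)$ by Lemma 4.1. It remains to make the sum at least of order $\gamma_n$.

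If $r<a$, take $k_j=D$ and $\pi_j=1/(4D)$. For the index with $2n\le D<4n$, at least half the nonzero levels are unobserved. So $P(U_j)\ge1/8$, and the sum is at least $cn^{-r}$.

If $r>a$, then $r>\alpha$ by hypothesis. Take $k_j=1$ and $\pi_j=D^{-\alpha}/4$. Given $\epsilon>0$, let $j$ be the least index with $n\pi_j\le\epsilon$. With probability at least $1-\epsilon$, the sum is at least $2^{-jr}\pi_j\ge c(\epsilon/n)^{1+r/\alpha}$.

If $r=a$, fix $\zeta$ with $\max(1/a,1-1/a)<\zeta<1$. The ranges $n^\zeta\le D\le n$, for $n=2^{2^l}$, are disjoint. In such a range take

$$\pi_j=1/(4n),\qquad k_j=\lceil D^an^{1-a}\rceil,$$

and elsewhere proceed as for $r<a$. In these ranges $D^an^{1-a}\ge n^{a\zeta+1-a}$, a positive power of $n$, and $2^{-jr}/\pi_j\le4D^{1/\zeta-a}$. So (5.1) holds.

The number of observations at the rare levels of such a factor is binomial with mean $k_j/4$. By Chebyshev's inequality it exceeds $k_j/2$ with probability at most $4/k_j$. With probability tending to one, every index in the range therefore has

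$$2^{-jr}P(U_j)\ge D^{-a}k_j/(8n)\ge n^{-a}/8.$$

The number of such indices is of order $\log n$. □

## 6. The cubic spline with a vanishing weight.

Example 5.1 uses a specially made penalty with repeated eigenvalues. We now take the first formulation in Example 2.1 of GQ. The domain is $[0,1]$, the penalty is $J(g)=\int_0^1(g'')^2dx$, the side condition is $\int_0^1g\,dx=0$, and $\mathscr H_J$ is defined by $\int_0^1g'\,dx=0$.

The base measure is $x^\beta dx$, with $\beta>0$. It arises in size-biased sampling, and when a main effect is fitted along the axis of a cone in $\mathbb R^{\beta+1}$. The observations have Lebesgue density $w\propto x^\beta e^{g_0}$, and $g_0'$ is bounded. Put

$$\sigma=1+\beta/4,\qquad\kappa=(1+\beta)/\sigma\in(1,4).$$

For an integer $N$, let $t_i=(i/N)^{1/\sigma}$, $I_i=[t_{i-1},t_i]$ and $\delta_i=t_i-t_{i-1}$. Then $\delta_i\asymp t_i/i$, and

$$\delta_i\le t_1,\qquad t_i^\beta\delta_i^4\asymp N^{-4},\qquad P(I_i)\asymp N^{-\kappa}i^{\kappa-1}.\tag{6.1}$$

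**LEMMA 6.1.** *The centered eigenfunctions $y_\nu=\phi_\nu-P\phi_\nu$ satisfy $|y_\nu(x)|\le Cx^{-3\beta/8}$, uniformly in $\nu$. If $\beta\ge2$, then $Py_\nu^4\to\infty$.*

**PROOF.** It suffices to consider large $\rho=\rho_\nu$. The function $y=y_\nu$ has $\int wy^2=1$ and satisfies

$$\int y''v''=\rho\int wyv\quad\text{for all }v\in W_2^2[0,1].\tag{6.2}$$

Thus $y^{(4)}=\rho wy$, and $y''=y'''=0$ at both ends. Take $N=\lceil\rho^{1/4}\rceil$ and put $m_i=\int_{I_i}wy^2$.

*Step 1: local bounds.* Rescale $I_i$ to $[0,1]$. By (6.1), the rescaled function obeys $|Y^{(4)}|\le C|Y|$. The Sobolev inequality on $[1/2,1]$ bounds $Y,\dots,Y'''$ there by $C(\int_{1/2}^1Y^2)^{1/2}$, and Gronwall's inequality extends the bound to $[0,1]$. As $w\asymp t_i^\beta$ on the right half of $I_i$,

$$\sup_{I_i}|y^{(j)}|^2\le Ct_i^{-\beta}\delta_i^{-1-2j}m_i\le C\rho\,\delta_i^{3-2j}m_i,\qquad0\le j\le3.\tag{6.3}$$

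*Step 2: the distribution of mass.* We use a multiplier identity of the type due to Rellich (1940). For smooth $\chi$ with $\chi(0)=0$, put $v=2\chi y'-3\chi'y$ in (6.2). Integration by parts gives

$$\chi(1)w(1)y(1)^2=\int(\chi w'+4\chi'w)y^2-\frac1\rho\int(4\chi''y'y''+3\chi'''yy'').\tag{6.4}$$

For $t_1\le s\le1$, take $\chi=x(x+s)^{-\sigma}e^{\pm Lx}$ with $4L=\|g_0'\|_\infty$, and define

$$M(s)=\int_0^1s(x+s)^{-\sigma-1}wy^2\,dx.$$

Direct calculation yields

$$\chi w'+4\chi'w=w\{4\sigma s(x+s)^{-\sigma-1}e^{\pm Lx}+\chi\,(g_0'\pm4L)\}.$$

So the first integral in (6.4) is at least $4\sigma M(s)$ for the upper sign, and at most $4\sigma M(s)$ for the lower sign.

Also $|\chi^{(j)}|\le C(x+s)^{1-\sigma-j}$, and $x+s$ varies by at most a factor 2 on each $I_i$. By (6.3), the last term of (6.4) is at most

$$C\sum_i(t_i+s)^{-\sigma-1}\delta_im_i\le C(t_1/s)M(s)$$

in absolute value. For a large constant $K\ge2$, it follows that $M(s)\asymp y(1)^2$ uniformly on $[Kt_1,1]$. Since $M(1)\asymp1$,

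$$M(s)\asymp1,\qquad\int_0^swy^2\le Cs^\sigma,\qquad Kt_1\le s\le1.\tag{6.5}$$

*Step 3: the pointwise bound.* For $x\le Kt_1$, (6.3) and (6.5) give $y(x)^2\le Ct_1^{\sigma-\beta-1}=Ct_1^{-3\beta/4}$, which suffices.

Let $x>Kt_1$. Put $\omega=(\rho w)^{1/4}$ and $Z=\sum_{j=0}^3|y^{(j)}|/\omega^j$. For $i\ge2$, one has $\omega\asymp1/\delta_i$ on $I_i$, so (6.3) gives $\int_{I_i}Z^2\le Ct_i^{-\beta}m_i$. By (6.5) and the Cauchy–Schwarz inequality,

$$\frac1x\int_{x/2}^{\min(2x,1)}Z\le Cx^{-3\beta/8}.\tag{6.6}$$

For each fourth root of unity $\varepsilon$, let $z_\varepsilon=\sum_{j=0}^3y^{(j)}/(\varepsilon\omega)^j$. Since $|\omega'(u)/\omega(u)|\le C/u$, the differential equation gives

$$|z_\varepsilon'(u)-\varepsilon\omega(u)z_\varepsilon(u)|\le CZ(u)/u.$$

By variation of constants,

$$|z_\varepsilon(x)|\le|z_\varepsilon(u)|+C\Big|\int_u^xZ(v)\,\frac{dv}v\Big|,$$

for $u\le x$ when $\varepsilon\ne1$, and for $u\ge x$ when $\varepsilon=1$.

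If $\varepsilon\neq1$, average over $u\in[x/2,x]$. If $\varepsilon=1$ and $x\le1/2$, average over $u\in[x,2x]$. If $\varepsilon=1$ and $x>1/2$, take $u=1$, where the boundary conditions give $|z_1(1)|\le\sqrt2\,|z_{\sqrt{-1}}(1)|\le C$. In every case (6.6) yields $|z_\varepsilon(x)|\le Cx^{-3\beta/8}$. As $y=\frac14\sum_\varepsilon z_\varepsilon$, the first claim follows.

*Step 4: divergence for $\beta\ge2$.* By (6.5) and the Cauchy–Schwarz inequality,

$$c\le M(s)^2\le\int\frac{sx}{(x+s)^2}wy^4\,dx\cdot\int\frac{sw}{x(x+s)^{2\sigma}}\,dx.$$

Since $w\le Cx^2(x+s)^{\beta-2}$, the last integral is at most $C\int_0^\infty sx(x+s)^{-3}dx\le C$. Integrating against $ds/s$ over $[Kt_1,1]$ gives $\int wy^4\ge c\log\{1/(Kt_1)\}\to\infty$. □

**THEOREM 6.1.** *For every $\beta>0$ and $g_0\in\mathscr H$, Assumption B.1 holds with $r=4$, and B.2 holds whenever $\alpha>\kappa$. Assumption A.4 holds if and only if $\beta<2$.*

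**PROOF.** As $V(h)\le C\int h^2$, the min–max principle and the classical unweighted eigenvalues give $\rho_\nu\ge c\nu^4$ for large $\nu$. For the reverse bound, use the span of $\nu$ disjoint bumps in $[1/2,1]$, each of integral zero and width $1/(2\nu)$. On this span $J\le C\nu^4V$.

By Lemma 6.1, $P|y_\nu|^{2a}\le C\int_0^1x^{\beta-3a\beta/4}dx$, which is finite exactly when $\alpha>\kappa$. If $\beta<2$, this covers $a=2$, and the lemma also bounds $\int_0^1y_\nu\,dx$. Since $\phi_\nu=y_\nu-\int_0^1y_\nu\,dx$, A.4 follows. If $\beta\ge2$, then $16P\phi_\nu^4\ge Py_\nu^4\to\infty$. □

**THEOREM 6.2.** *Let $\beta>0$ and $1\le p\le2$.*

(i) *If $\liminf q_nn^{-\kappa/(4p+1)}>0$ and $\lambda\asymp n^{-4/(4p+1)}$, then $\mathrm{SKL}(g_0,\hat g_{q_n})=O_p(n^{-4p/(4p+1)})$ for every $g_0$ satisfying B.3.*

(ii) *If $\liminf q_nn^{-\kappa/(4p+1)}=0$, there is a $g_0$ satisfying B.3 for which (5.3), with $r=4$, holds along a subsequence.*

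**PROOF.** (i) Let $N$ be even. By (6.1), the probability that some $I_i$ has no knot in its interior is at most

$$\sum_{i\ge1}\exp(-cqN^{-\kappa}i^{\kappa-1}).$$

Since $\kappa>1$, this is small when $qN^{-\kappa}$ is large.

Otherwise each $h\in\mathscr N_q$ has two zeros in every $I=I_{2i-1}\cup I_{2i}$, so $\int_Ih^2\le|I|^4\int_I(h'')^2$. By (6.1), $Ph^2\le CN^{-4}J(h)$. Hence $\tau_q=O_p(q^{-4/\kappa})=O_p(\lambda)$, and Lemma 4.1 applies.

(ii) It suffices to establish (5.2) with $r=4$ and with $\kappa$ in place of $\alpha$, for then the proof of Corollary 5.1 applies unchanged.

Fix a nonzero smooth function $b$ of integral zero, supported in $(2^{-1/\sigma},1)$. Put $s_j=2^{-j/\sigma}$ and $b_j(x)=b(x/s_j)$. Then $b_j\in\mathscr H_J$ is supported in $B_j=(s_{j+1},s_j)$, and $J(b_j)\asymp s_j^{-3}=2^{j(4-\kappa)}$. Define

$$g_0=\sum_j\theta_jb_j,\qquad\theta_j=\eta_j2^{j(\kappa-4p)/2}.$$

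The series converges in $\mathscr H$, and $P(B_j)\asymp2^{-j\kappa}$. By Bessel's inequality in $L^2(P)$,

$$|b_j|_2^2=\sum_\nu\Big(\int b_j^{(4)}y_\nu\Big)^2\le\int\frac{(b_j^{(4)})^2}w\le C2^{j(8-\kappa)}.$$

Since $|b_j|_1^2=J(b_j)$, Hölder's inequality gives $|b_j|_p^2\le C2^{j(4p-\kappa)}$. Thus $|g_0|_p\le C\sum_j\eta_j$, and B.3 holds.

With probability at least $1-Cq2^{-j\kappa}$, no knot lies in $B_j$, so $b_j\in\mathscr N_q$. For $g\in\mathscr H_q$ and $u=\log(f_g/f_{g_0})$,

$$\theta_jJ(b_j)=J(b_j,g_0-g)=-\int b_j^{(4)}u\le Cs_j^{-4}\int_{B_j}|u|.\tag{6.7}$$

As $w\asymp s_j^\beta$ on $B_j$, the $P$-average of $|u|$ over $B_j$ is at least $c\theta_j$. Lemma 5.1(i) gives $\mathrm{KL}(g_0,g)\ge c\eta_j^22^{-4jp}$, as required. □

As $\beta\uparrow2$, we have $\kappa\uparrow2$ while A.4 remains true. So the exponent $2/9$ cannot be lowered under A.4 even for cubic splines. Nor can the fourth moment be replaced by a smaller one. Given $a<2$, any $\beta$ with $2<\kappa<\alpha$ satisfies B.2 and defeats the rule.

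For a numerical illustration, take $\beta=3$, $p=2$ and $\eta_j=j^{-2}$. The exact estimate converges at rate $n^{-8/9}$. Every estimate built on $q\asymp n^{2/9}$ random knots has loss at least of order $n^{-7/9}(\log n)^{-4}$ in probability.

## 7. Discussion.

The lower bounds concern the span itself, so no choice of smoothing parameter or fitting criterion avoids them. They also carry over to regression. Inequality (6.7) holds with $u=g-g_0$ plus any constant, and therefore bounds the mean square error from below under a design density comparable to $x^\beta$.

The cost comes from placing the knots at random. The proof of Lemma 4.1 does not use how they were chosen. In Section 6, one knot inside each $I_i$ gives $\tau_q\le Cq^{-4}$, so order $n^{1/(4p+1)}$ designed knots suffice. The polynomial advantage of designed over random knots, suggested by comparing upper bounds in Meng et al. (2020), is thus real in this family.

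The necessity statements are worst case, and a particular $g_0$ may need fewer knots. Some restriction on $r$ in Corollary 5.1 is unavoidable, since (3.2) improves on Theorem 4.1 when $r<\alpha$. We have not determined the exact order in Theorem 4.2 when $a<r\le\alpha$, a case that does not arise under A.4. Unbounded kernels, and values of $\lambda$ below the range (4.1), are not treated.

## REFERENCES

BACH, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* **4** 384–414.

BACH, F. (2013). Sharp analysis of low-rank kernel matrix approximations. In *Proc. 26th Conference on Learning Theory*.

BACH, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* **18**(21) 1–38.

CHEN, Y., EPPERLY, E. N., TROPP, J. A. and WEBBER, R. J. (2022). Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.

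COHEN, A., DAVENPORT, M. A. and LEVIATAN, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** 819–834.

GOOD, I. J. and GASKINS, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

GU, C. (2013). *Smoothing Spline ANOVA Models*, 2nd ed. Springer, New York.

GU, C. and KIM, Y.-J. (2002). Penalized likelihood regression: General formulation and efficient approximation. *Canad. J. Statist.* **30** 619–628.

GU, C. and QIU, C. (1993). Smoothing spline density estimation: Theory. *Ann. Statist.* **21** 217–234.

GU, C. and WANG, J. (2003). Penalized likelihood density estimation: Direct cross-validation and scalable approximation. *Statist. Sinica* **13** 811–826.

KIM, Y.-J. and GU, C. (2004). Smoothing spline Gaussian regression: More scalable computation via efficient approximation. *J. Roy. Statist. Soc. Ser. B* **66** 337–356.

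KRIEG, D. and SONNLEITNER, M. (2020). Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.

KRIEG, D. and ULLRICH, M. (2021). Function values are enough for $L_2$-approximation. *Found. Comput. Math.* **21** 1141–1151.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

LEONARD, T. (1978). Density estimation, stochastic processes and prior information. *J. Roy. Statist. Soc. Ser. B* **40** 113–146.

MARTEAU-FEREY, U., OSTROVSKII, D., BACH, F. and RUDI, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. In *Proc. 32nd Conference on Learning Theory*.

MENG, C., ZHANG, X., ZHANG, J., ZHONG, W. and MA, P. (2020). More efficient approximation of smoothing splines via space-filling basis selection. *Biometrika* **107** 723–735.

OLEVSKII, A. M. (1975). *Fourier Series with Respect to General Orthogonal Systems*. Springer, Berlin.

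RELLICH, F. (1940). Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral. *Math. Z.* **46** 635–636.

RUDI, A., CAMORIANO, R. and ROSASCO, L. (2015). Less is more: Nyström computational regularization. In *Advances in Neural Information Processing Systems* **28**.

SILVERMAN, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.

YANG, Y., PILANCI, M. and WAINWRIGHT, M. J. (2017). Randomized sketches for kernels: Fast and optimal nonparametric regression. *Ann. Statist.* **45** 991–1023.
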